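\documentclass{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\title{The Number of Table Rows and the Algebraic Degree of Memoryless Equilibria in Concurrent Multiplayer Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{sec:intro}

An algorithm that computes an equilibrium exactly has to write down its probabilities. With three players these may already be irrational~\cite{Nash51}. With $m$ players and two actions each, the only equilibrium of a game can have algebraic degree about $m!/e$~\cite{OR26}. This is an obstacle for the verification of multi-agent systems, where the number of players is the quantity one would most like to scale.

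Rajasekaran, Raskin and Vardi~\cite{RRV26} recently studied two questions of representation in concurrent reachability games. For transition functions, they introduced the \emph{compressible table}, whose rows are action patterns with don't-care entries, followed at each state by a blank row that covers all remaining joint actions. For strategies, they considered probabilities with bounded coefficients in a radical extension of $\mathbb{Q}$. They showed that the \emph{realizability} problem, which asks for a memoryless equilibrium satisfying given payoff constraints, is then NP-complete, provided that a basis of the extension is supplied with the input. In their analysis, the table and the field are chosen independently of each other.

The goal of this paper is to connect the two. \emph{Does a short table guarantee equilibria with simple numbers?} We measure a table by its total number $r$ of non-blank rows, and we place no bound on the numbers of players, actions or states. A single row may name every player, and each player has a separate goal. Even a table with two rows therefore gives an asymmetric system of polynomial conditions in $m$ unknowns.

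First, we give a positive answer for \emph{Markov perfect} equilibria, the memoryless profiles that are Nash equilibria from every state. If such an equilibrium satisfies the constraints, then one does so with all of its probabilities in a single number field of degree $(mr)^{O(r)}$. For inputs of length $N$, we decide realizability, and find both the field and the equilibrium, in time $(mr)^{O(r)}N^{O(1)}$. This is polynomial for every fixed $r$. The same bounds hold for ordinary memoryless Nash equilibria in games where no decision can lie off the path of play, for example when decisions are made only at the initial state. The proof reduces the search to $3r$ real parameters, however many players there are.

We then show that the exponent is of the right order, already for one-shot games. Payoff constraints can force degree $(m-r-2)^{r/2}$ for even $r$, and under the Exponential Time Hypothesis no algorithm runs in time $f(r)N^{o(r)}$. The field cannot always be taken to be radical, even when $r=2$.

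Finally, we study the two natural relaxations of the equilibrium condition. When decisions are made only at the initial state, $\varepsilon$-equilibria obey the same degree bound. Yet their realizability problem, with $\varepsilon$ in binary and constraints imposed exactly, is NP-complete for every fixed $r\ge2$, on a class of games where the exact problem is in PTIME. For Nash equilibria of arbitrary games, which may rely on threats that are never carried out, three rows suffice for NP-hardness. With eleven rows, payoff constraints can force degree $2^{\Omega(m)}$.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{RRV26}.

\begin{definition}[Game]
A game $\mathbb{G}=\langle Q,q_0,\Pi,A,\delta,(R_i)_{i\in\Pi}\rangle$ has a finite set $Q$ of states, an initial state $q_0$, a set $\Pi$ of $m\geq 2$ players, a finite action set $A$, a transition function $\delta:Q\times A^\Pi\to\mathsf{Dist}(Q)$, and a goal $R_i\subseteq Q$ for each player. In each round the players choose actions simultaneously, and the next state is drawn from $\delta$. The payoff of Player~$i$ is the probability that $R_i$ is visited.
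\end{definition}

\begin{definition}[Compressible Table]
Each state $q$ has a possibly empty set $K(q)$ of \emph{listed rows} and one \emph{blank row}. A listed row $k$ has an entry $k[i]\in A\cup\{\ast\}$ for each player, and it \emph{names} Player~$i$ if $k[i]\ne\ast$. It matches the joint actions in which every named player $i$ plays $k[i]$. No joint action matches two rows of $K(q)$, and the blank row matches those that match none. Every row carries a distribution on $Q$, with rational entries in binary, which is the value of $\delta$ on the joint actions it matches.
\end{definition}

Throughout, $r=\sum_q|K(q)|\ge1$ is the number of listed rows and $N$ is the length of the input. A \emph{decision state} is a state with a listed row. There are at most $r$ of them. There may be any number of other states, and actions have no effect there.

A strategy maps histories of states to distributions on $A$. It is \emph{memoryless} if it depends only on the current state. By a \emph{profile} we always mean a tuple of memoryless strategies with real probabilities, specified at the decision states. Its \emph{degree} is the degree over $\mathbb{Q}$ of the field generated by all of these probabilities.

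\begin{definition}[Equilibria]
A profile is an \emph{$\varepsilon$-equilibrium} if no player can increase their payoff by more than $\varepsilon$ by switching to another strategy, memoryless or not. It is a \emph{Nash equilibrium} if this holds with $\varepsilon=0$. It is \emph{Markov perfect} if it is a Nash equilibrium whichever state is taken as the initial state.
\end{definition}

\begin{definition}[Realizability Problems]
The input is a game and a \emph{constraint set}, which gives each player a closed interval with rational endpoints. The Nash, Markov perfect and $\varepsilon$-equilibrium realizability problems ask for an equilibrium of the respective kind whose payoffs from $q_0$ lie in these intervals. In the last problem, $\varepsilon$ is a positive rational given in binary.
\end{definition}

\begin{definition}[Classes of Games]
A game is \emph{single-decision} if $q_0$ is its only decision state. It is \emph{one-shot} if, in addition, the play cannot return to $q_0$. A game is \emph{exposed} if, for every profile and every player $i$, each decision state outside $R_i$ is visited before $R_i$ with positive probability.
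\end{definition}

Single-decision games are exposed. So are games whose initial state lies in no goal, has no listed row, and moves to every decision state with positive probability.

\begin{observation}\label{obs:exposed}
In an exposed game, a profile is a Nash equilibrium if and only if it is Markov perfect.
\end{observation}

\begin{proof}
A player $i$ who can improve from some state can improve from a decision state $q\notin R_i$, because nothing can be influenced until a decision state is reached. Switching to the better strategy on the first visit to $q$ is then a profitable deviation from $q_0$. The converse is immediate.
\end{proof}

\begin{remark}[Rewards and Observers]\label{rem:rewards}
Our lower bounds use acyclic games with rational rewards at terminal states. As in~\cite{RRV26}, these encode as reachability games. Apply a map $u\mapsto\frac12+\frac{u}{2U}$, with $U$ large enough, to all rewards and constraints, and divide $\varepsilon$ by $2U$. Then replace each terminal by a chain of random moves that visits each player's goal with the resulting probability. This adds no listed row.

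An \emph{observer} is a player named in no row. In a one-shot game, the payoff constraint of one observer can impose any rational linear equation or weak inequality on the probabilities of the rows.
\end{remark}

We need one result from real algebraic geometry.

\begin{theorem}[\cite{BPR96}; see also {\cite[Chapter 13]{BPR06}}]\label{thm:bpr}
Given $s$ integer polynomials in $n$ variables, of degree at most $d\geq 2$ and coefficient length at most $\tau$, one can compute in time $\tau^{O(1)}(sd)^{O(n)}$ all sign vectors that they take on $\mathbb{R}^n$, together with a point attaining each. The coordinates of each point are given as rational functions of a single real algebraic number of degree $(sd)^{O(n)}$.
\end{theorem}

\section{Prior Work}\label{sec:prior}

The closest work is~\cite{RRV26}, which introduced compressible tables. There the number of rows serves to bound the cost of evaluating a transition probability, and the hardness reduction uses unboundedly many rows. When the rows are not bounded, Nash realizability over $\mathbb{R}$ is $\exists\mathbb{R}$-complete~\cite{UW11,HS20,RRV26}, and it is hard already for one-shot games with three players (see~\cite{BH20}). The sentences behind the upper bound have a variable for each probability in the profile. Applying Theorem~\ref{thm:bpr} to them gives bounds exponential in $m$, even when $r=2$.

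On the numerical side, Bubelis~\cite{Bubelis79} showed that arbitrary real algebraic numbers occur as equilibrium payoffs of three-player games. Orzech and Rinard constructed games whose unique equilibrium is \emph{irradical}, that is, not expressible by radicals~\cite{OR25}. They later obtained, for every $m\geq4$, a two-action game whose equilibrium probabilities have degree equal to the $m$-th derangement number~\cite{OR26}. These constructions place no restriction on the table.

Decision procedures for the reals have given exact polynomial-time algorithms in other settings with few unknowns. Examples are symmetric games with few actions~\cite{PR05} and two-player zero-sum stochastic games with a fixed number of states~\cite{HKLMT11}. The latter work also bounds the algebraic degree of the value. For many players with different payoffs, there are approximation algorithms under bounded influence~\cite{KM02} or anonymity~\cite{DP08}, but exponentially accurate approximation is PPAD-hard for anonymous games with seven actions~\cite{CDO15}. A table with few rows need not be symmetric, anonymous, or of bounded influence. Unanimity games~\cite{KS85} with few alternatives are a classical special case of such tables.

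Several of our ingredients have precedents. Solving for each player's strategy as a function of an aggregate is the backward reply method from the theory of Cournot games~\cite{Novshek85}. Taking the few monomials of a sparse system as new variables is the idea behind Gale duality for fewnomials~\cite{BS07}. Lemma~\ref{lem:param}, in which all but $r$ probabilities follow a common rule, is similar in spirit to the Shapley--Folkman lemma~\cite{Starr69}. We know of no earlier bound, polynomial in the number of players, on the degree or the complexity of exact equilibria for tables with a fixed number of rows.

\section{General Constructions and Techniques}\label{sec:constructions}

This section treats two cases together. In the \emph{exact case}, the game is arbitrary and ``equilibrium'' means Markov perfect equilibrium. In the \emph{approximate case}, the game is single-decision and ``equilibrium'' means $\varepsilon$-equilibrium. The argument has three steps.

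\begin{enumerate}
\item We write the equilibrium condition as a family of inequalities whose coefficients depend only on the probabilities of the $r$ listed rows.
\item We fix at most $r$ products and at most $2r$ zeros of the profile. Each inequality then involves at most one of its probabilities.
\item The inequalities may leave many probabilities undetermined. We choose an extremal equilibrium, and describe all but $r$ of these probabilities by $r$ Lagrange multipliers.
\end{enumerate}

\subsection{The Local Inequalities}

A \emph{coordinate} is a triple $c=(i,q,a)$ with $q$ a decision state. In a profile $x$, the number $x_c$ is the probability that Player~$i$ plays $a$ at $q$. The coordinates with the same $i$ and $q$ form a \emph{block}. A row $k\in K(q)$ \emph{uses} the coordinates in $U_k=\{(i,q,k[i]):k[i]\ne\ast\}$, so at most $mr$ coordinates are used in total. The probability of row $k$ is
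\[
P_k=\prod_{c\in U_k}x_c ,
\]
and that of the blank row at $q$ is $1-\sum_{k\in K(q)}P_k$. For $c=(i,q,a)$ and $k\in K(q)$, let $P_k^c$ be the probability of row $k$ when Player~$i$ plays $a$ and the others follow $x$. The \emph{support} $\sigma$ of $x$ is the set of rows at decision states, listed or blank, that have positive probability. There are at most $4^r$ supports.

\begin{lemma}\label{lem:local}
For each support $\sigma$, one can compute in time $(mr)^{O(r)}N^{O(1)}$ rational functions $h_i(s)$, $w_{ik}$ and $b_{iq}$ of $P=(P_k)_k$. Those of Player~$i$ have a common denominator $D_i$, and all numerators and denominators have degree at most $r$ and coefficient length $N^{O(1)}$. For every profile $x$ with support $\sigma$, the following hold.
\begin{enumerate}
\item $D_i>0$, and $h_i(s)$ is the probability of visiting $R_i$ from the state $s$.
\item The profile is an equilibrium if and only if, for every coordinate $c=(i,q,a)$,
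\begin{equation}\label{eq:local}
\sum_{k\in K(q)}w_{ik}\,P_k^c\le b_{iq}.
\end{equation}
\item In the exact case, an equilibrium satisfies~\eqref{eq:local} with equality whenever $x_c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start at $s$ and stop at the first state, possibly $s$ itself, that is in $R_i$ or is a decision state. Let $g_i(s)$ be the probability of stopping in $R_i$, and let $t_i(s,q)$ be the probability of stopping at the decision state $q\notin R_i$. These rational numbers do not depend on $x$ and are computable in polynomial time. We have $h_i(s)=g_i(s)+\sum_qt_i(s,q)h_i(q)$.

The support determines the decision states $q\notin R_i$ with $h_i(q)=0$. The values at the other decision states outside $R_i$ solve a system $(I-J)h=g$ of order at most $r$, whose entries are affine in $P$. The matrix $J$ is nonnegative and has spectral radius below $1$, since each of these states can reach $R_i$. Thus $D_i=\det(I-J)>0$, and Cramer's rule gives the first item.

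For $q\in R_i$, set $b_{iq}$ and all $w_{ik}$ with $k\in K(q)$ to zero. For $q\notin R_i$, let $v=h_i$ in the exact case, and let $v=h_i+\varepsilon\,t_i(\cdot,q_0)$ in the approximate case. Write $\delta_kv$ and $\delta_qv$ for the expectations of $v$ under row $k$ and under the blank row at $q$. Set
\[
w_{ik}=\delta_kv-\delta_qv,\qquad b_{iq}=v(q)-\delta_qv .
\]
Then~\eqref{eq:local} says that playing $a$ at $q$ does not increase $v$ in expectation.

The function $v$ is nonnegative, equals $1$ on $R_i$, and is preserved in expectation at every non-decision state outside $R_i$. If~\eqref{eq:local} holds, induction on the horizon therefore shows that no strategy of Player~$i$ reaches $R_i$ from $s$ with probability above $v(s)$. This is the equilibrium condition in both cases. (In the approximate case, a player with $q_0\in R_i$ has nothing to gain.)

Conversely, suppose that~\eqref{eq:local} fails for $(i,q,a)$. In the exact case, playing $a$ once and then following $x$ is profitable from $q$. In the approximate case, put $\theta=h_i(q_0)+\varepsilon$, and let $G$ and $S$ be the expectations of $g_i$ and $t_i(\cdot,q_0)$ after playing $a$. The failure reads $G+S\theta>\theta$. Since $G+S\le1$, this forces $S<1$, and always playing $a$ earns $G/(1-S)>\theta$.

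Finally, averaging the left side of~\eqref{eq:local} over a block with weights $x_c$ gives $\sum_{k\in K(q)}w_{ik}P_k$. In the exact case this equals $b_{iq}$, because $h_i$ is preserved in expectation under $x$ outside $R_i$. The third item follows.
\end{proof}

\subsection{Separating the Players}

Fix an equilibrium $x^*$ with support $\sigma$. For each listed row $k$, mark two coordinates of $U_k$ at which $x^*$ vanishes, or all such coordinates if there are fewer than two. Let $Z$ be the set of marked coordinates, so that $|Z|\le2r$. Call row $k$ \emph{live}, \emph{critical} or \emph{dead} according as $|U_k\cap Z|$ is $0$, $1$, or at least $2$. For each row that is not dead, put
\[
z_k=\prod_{c\in U_k\setminus Z}x^*_c>0 .
\]
Let $Y$ be the set of all profiles that vanish on $Z$ and have these same products $z_k$. Every profile in $Y$ has $P_k=z_k$ for live rows and $P_k=0$ for the other listed rows. All profiles in $Y$ therefore have the same support, the same payoffs, and the same values of $w_{ik}$ and $b_{iq}$.

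Call a coordinate \emph{live} if a live row uses it. For $c=(i,q,a)$, define the following rational functions of $z$:
\[
L_c=\sum_{\substack{k\text{ live}\\ c\in U_k}}w_{ik}z_k,\qquad
M_c=\sum_{k:\,U_k\cap Z=\{c\}}w_{ik}z_k,\qquad
\lambda_{iq}=b_{iq}-\sum_{\substack{k\in K(q)\text{ live}\\ k[i]=\ast}}w_{ik}z_k .
\]
Let $x\in Y$ and $k\in K(q)$. If $k[i]=\ast$, then $P_k^c=P_k$. If $k[i]$ is an action other than $a$, then $P^c_k=0$. If $k[i]=a$, then $P_k^c$ is $z_k/x_c$ when $k$ is live, $z_k$ when $U_k\cap Z=\{c\}$, and $0$ otherwise. A live coordinate is not in $Z$, so~\eqref{eq:local} becomes
\begin{equation}\label{eq:sep}
L_c\le\lambda_{iq}\,x_c\quad\text{if $c$ is live},\qquad\qquad M_c\le\lambda_{iq}\quad\text{otherwise.}
\end{equation}
Say that $c$ is \emph{pinned} in $x$ if $c$ is live, $\lambda_{iq}\ne0$, and $x_c=L_c/\lambda_{iq}$. Live coordinates are positive throughout $Y$, so Lemma~\ref{lem:local} gives the following.

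\begin{lemma}\label{lem:sep}
A profile in $Y$ is an equilibrium if and only if it satisfies~\eqref{eq:sep}. In the exact case, the pinned coordinates of any equilibrium in $Y$ are precisely the live coordinates of the blocks with $\lambda_{iq}\ne0$.
\end{lemma}

\subsection{Reducing to $3r$ Parameters}

Pinned coordinates are functions of $z$. There may be on the order of $mr$ other coordinates, and they cannot be chosen freely, since they must reproduce the products $z_k$. The next lemma deals with them.

\begin{lemma}\label{lem:param}
Given $\sigma$, $Z$ and a set $T$ of live coordinates, one can compute in time $(mr)^{O(r)}N^{O(1)}$ a list of $(mr)^{O(r)}$ \emph{parametrizations}. A parametrization assigns to each coordinate a rational function over $\mathbb{Q}$ in $z$ and at most $2r$ further variables, of degree $O(r)$ and coefficient length $N^{O(1)}$. These lists have the following property. For $x^*,\sigma,Z,z$ and $Y$ as above, some equilibrium $x\in Y$ is a value, at this $z$, of a parametrization in the list for $(\sigma,Z,T)$, where $T$ is the set of coordinates pinned in $x$.
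\end{lemma}

\begin{proof}
\emph{An extremal equilibrium.} Let $E$ be the union of the sets $U_k\setminus Z$ over the rows that are not dead. For $c\in E$, let $e_c\in\{0,1\}^r$ indicate which of those rows use $c$. Number the elements of $E$, and give the $j$-th one the weight $\gamma_c=(r!+1)^j$. The equilibria in $Y$ form a nonempty compact set, on which $x_c\ge\min_kz_k>0$ for all $c\in E$. Choose one of them, $x$, that maximizes
\[
\Phi(x)=\sum_{c\in E}\gamma_c\log x_c .
\]
Coordinates outside $E\cup Z$ occur neither in the products $z_k$, nor in~\eqref{eq:sep}, nor in $\Phi$. We may therefore assume that each block puts all of its mass outside $E$ on its first coordinate outside $E\cup Z$. If this coordinate exists, we call it the \emph{spare} coordinate of the block.

Let $T$ be the set of coordinates pinned in $x$, and let $F=E\setminus T$. A \emph{group} is a nonempty intersection of $F$ with a block. A group $B$ is \emph{full} if its block has no mass outside $E$. In that case its coordinates add up to
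\[
s_B=1-\sum_{c}L_c/\lambda_{iq},
\]
where the sum is over the pinned coordinates of the block. If $B$ is not full, the spare coordinate is positive and can absorb any small change in $B$.

For $c\in F$, the inequality~\eqref{eq:sep} is either strict at $x$ or independent of $x_c$. Hence $(x_c)_{c\in F}$ is a local maximum of $\Phi$ subject to only two kinds of constraint: the vector $\sum_{c\in F}(\log x_c)e_c$ is fixed, and the sum of each full group is fixed.

\medskip
\emph{Multipliers.} Let $F'\subseteq F$ be a union of groups, and let $V$ be the real span of $\{e_c:c\in F'\}$. Vary only the coordinates in $F'$, using the variables $y_c=\log x_c$. The first constraint amounts to $\dim V$ linear equations. At a constrained local maximum, the gradients of the objective and of the constraints are linearly dependent. The gradients of the group sums are the vectors $(x_c)_{c\in B}$, which are nonzero and have disjoint supports, so the dependence cannot involve them alone. After scaling, we obtain $\kappa\in\{0,1\}$ and a linear functional $\varphi$ on $V$, not both zero, and numbers $\nu_B$ such that
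\begin{equation}\label{eq:lagrange}
\kappa\gamma_c+\varphi(e_c)=\nu_Bx_c\qquad\text{for all groups $B\subseteq F'$ and all $c\in B$.}
\end{equation}
Here $\nu_B=0$ if $B$ is not full. If $F'$ is empty, we take $\kappa=1$.

We apply this repeatedly, starting from $F_0=F$. Given $F_j$, let $V_j,\kappa_j,\varphi_j$ be as above, and let $F_{j+1}$ be the union of the groups in $F_j$ with $\nu_B=0$. If $\kappa_j=0$, then $\varphi_j$ is nonzero on $V_j$ and vanishes on $V_{j+1}$, so $V_{j+1}\subsetneq V_j$. There is thus a first index $p\le r$ with $\kappa_p=1$. We stop there and put $X=F_{p+1}$.

A group $B\subseteq F_j\setminus F_{j+1}$, with $j\le p$, has $\nu_B\neq0$ at stage $j$. It is therefore full, and~\eqref{eq:lagrange} gives
\begin{equation}\label{eq:rule}
x_c=s_B\,\frac{\ell_c}{\sum_{c'\in B}\ell_{c'}}\quad(c\in B),\qquad\text{where }\ell_c=\kappa_j\gamma_c+\varphi_j(e_c).
\end{equation}
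The denominator equals $\nu_Bs_B$ and is not zero.

\medskip
\emph{The set $X$ is small.} For $c\in X$ we have $\varphi_p(e_c)=-\gamma_c$. Suppose that the family $(e_c)_{c\in X}$ is linearly dependent. Cramer's rule, applied to a minimal dependent subfamily, gives a nontrivial relation $\sum n_ce_c=0$ with integers $|n_c|\le r!$. Applying $\varphi_p$ gives $\sum n_c\gamma_c=0$. This is impossible, since the $\gamma_c$ are distinct powers of $r!+1$ and the largest nonzero term outweighs all the others together. Hence $|X|\le r$.

\medskip
\emph{Counting the parameters.} Choose a basis of $V_p$ among the vectors $e_c$, and extend it by such vectors to bases of $V_{p-1},\dots,V_0$ in turn. The \emph{scheme} of $x$ consists of this ordered basis, the dimensions of $V_0,\dots,V_p$, and the set $X$. There are at most $(mr+1)^{2r}2^{r+1}$ schemes.

The scheme determines the index $j$ in~\eqref{eq:rule} for every $c\in F\setminus X$: it is the largest $j\le p$ with $e_c\in V_j$. Indeed, if $c\in F_j\setminus F_{j+1}$ and $j<p$, then $\varphi_j(e_c)=\nu_Bx_c\ne0$, so $e_c\notin V_{j+1}$.

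For $j<p$, the functional $\varphi_j$ vanishes on $V_{j+1}$, so it is determined by its values on the basis vectors in $V_j\setminus V_{j+1}$. The functional $\varphi_p$ is determined by its values on the basis of $V_p$. All of these values together form a vector $\mu$ of length $\dim V_0\le r$. Each $\ell_c$ is an affine function of $\mu$, with rational coefficients computable from the scheme in polynomial time.

The parametrization of a scheme has the variables $z$, $\mu$ and $(x_c)_{c\in X}$. It assigns $L_c/\lambda_{iq}$ to the coordinates in $T$, the expression~\eqref{eq:rule} to those in $F\setminus X$, and their own variables to those in $X$. Each spare coordinate receives the remaining mass of its block, and all other coordinates receive $0$. The bounds on degree and coefficient length follow from Lemma~\ref{lem:local}, since each $\gamma_c$ has polynomial length. The required list has one parametrization for each possible scheme.
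\end{proof}

\section{Exact Equilibria with $r$ Rows}\label{sec:exact}

Fix $\sigma$, $Z$, $T$ and a parametrization from Lemma~\ref{lem:param}. Write $x$ for its value, and put $P_k=z_k$ for live rows and $P_k=0$ for the other listed rows. Consider the following conditions on its at most $3r$ variables.
\begin{enumerate}
\item All $z_k$ are positive, no denominator vanishes, and $x$ is a profile.
\item $\prod_{c\in U_k\setminus Z}x_c=z_k$ for each row $k$ that is not dead.
\item The rows of positive probability under $P$ are exactly those in $\sigma$.
\item The inequalities~\eqref{eq:sep} hold, and each $h_i(q_0)$ lies in the interval of Player~$i$.
\end{enumerate}
The profile $x$ vanishes on $Z$ by construction. Under the first three conditions, the derivation of~\eqref{eq:sep} applies to it, so every solution gives an equilibrium that satisfies the constraints. Conversely, if such an equilibrium exists, then by Lemma~\ref{lem:param} one of these systems has a solution, because all profiles in $Y$ have the same payoffs.

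There are at most $mr$ blocks and at most $mr$ used coordinates, and the unused coordinates of a block all give the same inequality in~\eqref{eq:sep}. The conditions thus depend on the signs of $O(mr)$ numerators and denominators. These have degree $O(mr)$ and coefficient length $N^{O(1)}$, and they can be expanded in time $(mr)^{O(r)}N^{O(1)}$. Theorem~\ref{thm:bpr} solves the system within the same bound. The resulting profile is a rational function of the sample point, so its degree is $(mr)^{O(r)}$.

It remains to enumerate the triples $(\sigma,Z,T)$. There are at most $4^r(mr+1)^{2r}$ pairs $(\sigma,Z)$, but exponentially many sets $T$. Here we use the exact case. By Lemma~\ref{lem:sep}, $T$ is determined by which of the functions $\lambda_{iq}$ vanish at $z$. Their numerators are at most $mr$ polynomials of degree at most $r+1$ in at most $r$ variables. By Theorem~\ref{thm:bpr}, only $(mr)^{O(r)}$ sets $T$ can occur, and they can be listed within our time bound. Together with Observation~\ref{obs:exposed}, this proves our main result.

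\begin{theorem}\label{thm:main}
The Markov perfect realizability problem for games with $m$ players and $r$ listed rows can be decided in time $(mr)^{O(r)}N^{O(1)}$. On positive instances, a witness of degree $(mr)^{O(r)}$ can be computed exactly in the same time. The same holds for the Nash realizability problem in exposed games, and in particular in single-decision games. For every fixed $r$, these problems are in PTIME.
\end{theorem}

In one-shot games, the dependence on $m$ is due entirely to the payoff constraints.

\begin{theorem}\label{thm:free}
Every one-shot game with $r$ listed rows has a Nash equilibrium of degree $(2r)^{O(r)}$, and one can be computed in time $(2r)^{O(r)}N^{O(1)}$.
\end{theorem}

\begin{proof}
We may assume that $|A|\ge2$. For a set $S$ of listed rows, let $\Pi(S)$ be the set of players they name. Choose $S$ to maximize $2|S|-|\Pi(S)|$. Comparison with the empty set gives $|\Pi(S)|\le2r$. Comparison with $S\cup S'$ gives $|\Pi(S')\setminus\Pi(S)|\ge2|S'|$ for every set $S'$ of other listed rows.

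By Hall's theorem, we can assign to each listed row outside $S$ two players outside $\Pi(S)$ whom it names, with no player assigned twice. Let each assigned player play a pure action that disagrees with their row, and let the other players outside $\Pi(S)$ play arbitrary pure actions. No listed row outside $S$ can now be matched, even after one deviation. The players outside $\Pi(S)$ therefore cannot affect the outcome.

What remains is a finite normal-form game with at most $2r$ players and the listed rows $S$. It has an equilibrium~\cite{Nash51}, and Theorem~\ref{thm:main} finds one within the stated bounds.
\end{proof}

\section{$\varepsilon$-Equilibria in Single-Decision Games}\label{sec:eps}

The proof of Theorem~\ref{thm:main} used the exact case only to enumerate $T$. In the approximate case we can guess $T$ instead. This gives the same degree bound and, for fixed $r$, membership in NP. We now show that two rows already make the problem NP-hard. The reduction uses a concave function to force variables to the ends of their intervals, an idea familiar from quadratic programming~\cite{Sahni74}.

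The Subset Product problem asks, given integers $d_1,\dots,d_n\ge2$ and $1\le B\le\prod_id_i$, whether some subfamily of the $d_i$ has product $B$. It is NP-complete~\cite[SP14]{GJ79}. Put
\[
p_1=\frac{B}{\prod_i(1+d_i)},\qquad p_2=\frac{\prod_id_i}{B\prod_i(1+d_i)},\qquad c_i=\frac1{d_i-1}.
\]
Note that $p_1+p_2\le1$. Let $\mathbb{H}_0$ be the one-shot game with players $1,\dots,n$, actions $\sa$ and $\sbb$, and the two listed rows $\sa\cdots\sa$ and $\sbb\cdots\sbb$. Player~$i$ receives $c_i/p_1$ on the first row, $c_i/p_2$ on the second, and $0$ on the blank row.

\begin{lemma}\label{lem:product}
The Subset Product instance is positive if and only if $\mathbb{H}_0$ has a profile with $(P_1,P_2)=(p_1,p_2)$ in which no action earns any Player~$i$ more than $2c_i+1$.
\end{lemma}

\begin{proof}
Let $x_i$ be the probability that Player~$i$ plays $\sa$. If $(P_1,P_2)=(p_1,p_2)$, the two actions earn $c_i/x_i$ and $c_i/(1-x_i)$. Both are at most $2c_i+1$ exactly when
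\[
\frac1{1+d_i}\le x_i\le\frac{d_i}{1+d_i}.
\]
On this interval $x_i(1-x_i)\ge d_i/(1+d_i)^2$, with equality only at the endpoints. Since $\prod_ix_i(1-x_i)=p_1p_2=\prod_id_i/(1+d_i)^2$, every $x_i$ is an endpoint. If $S$ is the set of players at the upper endpoint, then $P_1=p_1$ says that $\prod_{i\in S}d_i=B$. Conversely, a set $S$ with this product defines a choice of endpoints with $P_1=p_1$ and $P_2=p_2$.
\end{proof}

Add two observers who require $P_1=p_1$ and $P_2=p_2$. The payoff of Player~$i$ is then $2c_i$, so the condition in Lemma~\ref{lem:product} is the $\varepsilon$-equilibrium condition with $\varepsilon=1$. The rescaling of Remark~\ref{rem:rewards} gives a reachability game, in which $\varepsilon$ is exponentially small but has polynomial length. This completes the reduction.

\begin{theorem}\label{thm:eps}
For every fixed $r\ge2$, the $\varepsilon$-equilibrium realizability problem for single-decision games with at most $r$ listed rows is NP-complete. It is NP-hard already for one-shot games with two actions and two listed rows. For every $r$, positive instances with single-decision games have a witness of degree $(mr)^{O(r)}$.
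\end{theorem}

\section{General Lower Bounds for $r$ Rows}\label{sec:lower}

All games in this section are one-shot, so Nash and Markov perfect equilibria coincide. Unspecified rewards are $0$. A \emph{selector} is a player whose rewards are all $0$, and who is therefore content with any strategy.

Suppose that every listed row has positive probability. Suppose also that Player~$i$ has rewards $u_{ik}\ge0$, not all zero, on the rows that name $i$, and reward $0$ on all other rows. Write $x_i(a)$ for the probability that $i$ plays $a$. If $a$ occurs as some entry $k[i]$, it earns $\sum_{k:k[i]=a}u_{ik}P_k/x_i(a)$. Any other action earns $0$. Hence Player~$i$ has no profitable deviation if and only if
\begin{equation}\label{eq:share}
x_i(a)=\frac{\sum_{k:\,k[i]=a}u_{ik}P_k}{\sum_ku_{ik}P_k}\qquad\text{for every action $a$.}
\end{equation}

\subsection{The Degree}

Let $p_1,\dots,p_g$ be distinct primes, and take $n\ge2$ players, called \emph{workers}, and a selector. The actions and the listed rows are both indexed by the pairs $(j,1)$ and $(j,2)$ with $1\le j\le g$. In row $(j,l)$, every worker plays $(j,l)$ and the selector plays $(j,1)$. Workers receive $1$ on each listed row, except that the first worker receives $p_j$ on row $(j,2)$.

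In an equilibrium where all listed rows have positive probability, put $t_j=P_{j,1}/P_{j,2}$. By~\eqref{eq:share},
\[
t_j=\prod_{i=1}^n\frac{x_i(j,1)}{x_i(j,2)}=\frac{t_j^{\,n}}{p_j}.
\]
The field of the equilibrium thus contains all the numbers $p_j^{1/(n-1)}$. By Besicovitch's theorem~\cite{Bes40}, they generate a field of degree $(n-1)^g$.

Such an equilibrium exists. Put $t_j=p_j^{1/(n-1)}$, and define the workers' strategies by~\eqref{eq:share} with $(t_j,1)$ in place of $(P_{j,1},P_{j,2})$. Let the selector play $(j,1)$ with probability proportional to $1/\prod_ix_i(j,2)$. Then all $P_{j,2}$ are equal and $P_{j,1}/P_{j,2}=t_j$. Since~\eqref{eq:share} is unchanged when $P$ is scaled, it holds for the true row probabilities. Finally, add one observer per listed row, who requires its probability to be at least a sufficiently small positive rational. The game has $r=2g$ listed rows and $m=n+r+1$ players.

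\begin{theorem}\label{thm:degree}
For every even $r\geq2$ and every $m\ge r+3$, there is a one-shot game with $m$ players and $r$ listed rows, together with a constraint set, such that Nash equilibria satisfying the constraints exist and all have degree at least $(m-r-2)^{r/2}$.
\end{theorem}

For $m\ge2r+4$ this bound is $(mr)^{\Omega(r)}$, matching Theorem~\ref{thm:main}. The fields in this construction are radical extensions of the kind studied in~\cite{RRV26}. The next example shows that radical extensions do not always suffice, even for two rows.

\begin{example}\label{ex:irradical}
Take five players, two actions, and the listed rows $\sa\sa\sa\sa\ast$ and $\sbb\sbb\sbb\sbb\ast$. Players 1, 2 and 3 receive $1$ on both rows, Player 4 is a selector, and Player 5 is an observer. Require $P_1=1/17$ through Player 5, and $P_1+P_2\ge2/17$ through Player 1.

Put $t=P_1/P_2\le1$. By~\eqref{eq:share}, the first three players play $\sa$ with probability $t/(1+t)$. For the ratio of the rows to be $t$, the selector must play $\sa$ with probability $1/(1+t^2)$. The equilibria satisfying the constraints therefore correspond to the roots in $(0,1]$ of
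\[
f(t)=(1+t)^3(1+t^2)-17t^3=t^5+3t^4-13t^3+4t^2+3t+1 .
\]
Since $f(0)>0>f(1)$, there is a root in $(0,1)$ and a root above $1$. Descartes' rule excludes further positive roots. A negative root $-s$ solves $(1-1/s)^3(1+s^2)=17$. The left side is nonpositive for $0<s\le1$ and strictly increasing and unbounded for $s>1$, so there is exactly one such root.

Modulo $2$, $f$ is the irreducible polynomial $t^5+t^4+t^3+t+1$. An irreducible rational quintic with exactly three real roots has Galois group $S_5$. Hence $t/(1+t)$ is irradical.
\end{example}

\subsection{The Running Time}

We reduce from the following problem: given lists $S_1,\dots,S_g$, each of $n$ integers in $[1,M]$, and a target $B$, choose one entry from each list so that the sum is $B$. The game will have four rows per list. The main task is to confine a ratio of two row probabilities to small neighborhoods of the entries of a list.

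Let $f_j(t)=\prod_{s\in S_j}(t-s)$ and $W(t)=\prod_{i=1}^{n+1}(t+i)$, and compute the partial fractions $f_j(t)/W(t)=\sum_{i=1}^{n+1}c_{ji}/(t+i)$. Let $C$ be the least positive integer with $C\ge\sum_i|c_{ji}|$ for all $j$. Define
\[
\eta=\frac1{2C^2W(M)(4g)^n},\qquad F_j(t)=\prod_{i=1}^{n+1}\frac{t+i+\eta c_{ji}}{t+i}.
\]
For $t>0$, expanding the product gives
\[
\bigl|F_j(t)-1-\eta f_j(t)/W(t)\bigr|\le e^{\eta C}-1-\eta C\le(\eta C)^2 .
\]
Every $t\in S_j$ therefore satisfies
\begin{equation}\label{eq:near}
|F_j(t)-1|\le(\eta C)^2 .
\end{equation}
Conversely, if $0<t\le M$ satisfies~\eqref{eq:near}, then $|f_j(t)|\le2\eta C^2W(M)=(4g)^{-n}$, so $t$ is within $1/(4g)$ of an entry of $S_j$.

The game has the listed rows $(j,1),\dots,(j,4)$ for each $j$. It has $3g+1$ actions, two of which we also call $\sa$ and $\sbb$. A selector is named in every listed row. Its entries in these rows are distinct, except that $(j,3)$ and $(j,4)$ share an entry. One of its actions is thus left over.

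For each $j$ there are $2n+4$ workers, each with a parameter $s>0$. Such a worker plays $\sa$ in row $(j,1)$ and $\sbb$ in row $(j,2)$, receives $1$ and $s$ on these rows respectively, and is not named in the rows of other lists. The parameters and the remaining entries are as follows.
\[
\begin{array}{l|c|c}
\text{parameter } s&\text{row }(j,3)&\text{row }(j,4)\\\hline
i\quad(1\le i\le n+1)&\sa&\ast\\
i+\eta c_{ji}\quad(1\le i\le n+1)&\ast&\sa\\
1&\sa&\sbb\\
1&\sbb&\sa
\end{array}
\]
The last two workers make rows $(j,3)$ and $(j,4)$ disjoint, and the selector separates all other pairs of rows. Put $\omega=1/(2(M+n+2))$ and $\zeta=\omega^{2n+4}/(3gM)$. Observers require
\[
P_{j,2}=P_{j,4}=\zeta,\qquad \zeta\le P_{j,1}\le M\zeta,\qquad |P_{j,3}-\zeta|\le(\eta C)^2\zeta,\qquad \sum_jP_{j,1}=B\zeta .
\]
The construction takes time polynomial in $n$, $g$ and the lengths of $M$ and $B$.

Consider an equilibrium that satisfies the constraints, and put $t_j=P_{j,1}/P_{j,2}\in[1,M]$. By~\eqref{eq:share}, a worker with parameter $s$ plays $\sa$ and $\sbb$ with probabilities $t_j/(t_j+s)$ and $s/(t_j+s)$. Hence $P_{j,3}/P_{j,4}=F_j(t_j)$, and $t_j$ satisfies~\eqref{eq:near}. The $t_j$ add up to $B$, and the nearest list entries have an integer sum within $1/4$ of $B$. This sum is therefore $B$.

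Conversely, suppose that entries $t_j\in S_j$ add up to $B$, and give the workers the probabilities above. These are all at least $\omega$. Choose the selector's three probabilities for list $j$ so that $P_{j,1}=t_j\zeta$ and $P_{j,2}=P_{j,4}=\zeta$. Each is at most $M\zeta\omega^{-(2n+4)}=1/(3g)$, so the leftover action can take the remaining mass. This profile satisfies~\eqref{eq:share} and all the constraints.

We finish with the usual list-splitting argument (cf.~\cite{PW10}). Assume the Exponential Time Hypothesis. By the sparsification lemma~\cite{IPZ01} and the textbook reduction from 3SAT, there is a $\beta>0$ such that Subset Sum with $v$ numbers of $O(v)$ bits cannot be solved in time $O(2^{\beta v})$. Split the numbers into $g$ parts of nearly equal size. List the subset sums of each part, increased by $1$, and increase the target by $g$. After padding with repeated entries, the lists have length $n=2^{\lceil v/g\rceil}$. For fixed $g$, our game has $r=4g$ and size $2^{O(v/g)}v^{O(1)}$, with absolute constants in the exponents. An algorithm with running time $f(r)N^{o(r)}$ would give a contradiction once $g$ is large enough.

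\begin{theorem}\label{thm:eth}
Assuming the Exponential Time Hypothesis, the Nash realizability problem for one-shot games cannot be solved in time $f(r)N^{o(r)}$ for any function $f$.
\end{theorem}

\section{The Unrestricted Nash Setting}\label{sec:threats}

We now drop the assumption that the game is exposed. At a state that is never visited, the players need not best-respond. They only have to keep the value of every deviation below a threshold. We show that both conclusions of Theorem~\ref{thm:main} then fail, the algorithmic one unless $\mathrm{PTIME}=\mathrm{NP}$.

\subsection{Threats and NP-Hardness}

One additional row moves an entire game off the path of play. That row expresses a unanimous vote, a device that also appears in the lower bound of~\cite{RRV26}.

\begin{lemma}\label{lem:threat}
Let $\mathbb{H}$ be an acyclic game with terminal rewards, at least two actions, and $t$ terminals. Let $\pi$ be a rational distribution on its terminals, and let $\theta_i$ be a rational threshold for each player. Call a profile of $\mathbb{H}$ \emph{deterring} if it induces $\pi$ and no strategy earns any Player~$i$ more than $\theta_i$ against it.

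By adding one decision state, one listed row and $2t+1$ players, one obtains in polynomial time a game and a constraint set with the following property. The restrictions to $\mathbb{H}$ of the Nash equilibria that satisfy the constraints are exactly the deterring profiles.
\end{lemma}

\begin{proof}
For each terminal $o$, add two \emph{auditors}, who are named in no row of $\mathbb{H}$. At a terminal $o'$ they receive $\mathbf 1[o'=o]-\pi(o)$ and its negative. Add a new initial state with one listed row, in which all original players and all auditors play $\sa$. This row leads to a new terminal that pays $\theta_i$ to Player~$i$ and $0$ to the auditors. The blank row leads to the initial state of $\mathbb{H}$. One observer requires the new row to have probability $1$.

Under this constraint, each original player and each auditor can either accept the new terminal or unilaterally send the play into $\mathbb{H}$. No auditor gains from the latter exactly when the profile induces $\pi$ in $\mathbb{H}$. Player~$i$ does not gain exactly when no strategy earns more than $\theta_i$ in $\mathbb{H}$.
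\end{proof}

Apply this to the game $\mathbb{H}_0$ of Section~\ref{sec:eps}, with $\pi=(p_1,p_2,1-p_1-p_2)$ and $\theta_i=2c_i+1$. By Lemma~\ref{lem:product}, a deterring profile exists if and only if the Subset Product instance is positive.

\begin{theorem}\label{thm:three}
The Nash realizability problem is NP-hard for games with two actions, two decision states and three listed rows.
\end{theorem}

\subsection{Exponential Degree with Eleven Rows}

To force a large degree, we use a maximization problem whose optimal value is rational but whose optimal point is not. Let $p\equiv1\pmod4$ be a prime, and write $p=s^2+t^2$ with integers $s>t>0$. Put $\alpha_p=s-t$, $\beta_p=s+t$ and $\Delta_p=(2st)^2$, and let
\[
(f_{p,0},f_{p,1},f_{p,2},f_{p,3})=(\beta_p-\sqrt p,\ \sqrt p-\alpha_p,\ \sqrt p+\alpha_p,\ \beta_p+\sqrt p).
\]
These four numbers are positive, and their product is $\Delta_p$.

\begin{lemma}\label{lem:quartic}
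Let $u_0,u_1,u_2,u_3>0$ satisfy $u_0+u_1\le\beta_p-\alpha_p$, $u_0+u_2\le\beta_p+\alpha_p$ and $u_0+u_3\le2\beta_p$. Then $u_0u_1u_2u_3\le\Delta_p$, with equality if and only if $u_l=f_{p,l}$ for all $l$.
\end{lemma}

\begin{proof}
Write $u_0=\beta_p-y$. Then $u_1\le y-\alpha_p$, $u_2\le y+\alpha_p$ and $u_3\le\beta_p+y$, and in particular $\alpha_p<y<\beta_p$. The product is at most
\[
(\beta_p^2-y^2)(y^2-\alpha_p^2)=\Delta_p-(y^2-p)^2 .
\]
It equals $\Delta_p$ exactly when $y=\sqrt p$ and all three inequalities are tight.
\end{proof}

Take $n$ distinct primes of this kind, and $w=4n$ workers $i=(p,j)$ with $j\in\mathbb{Z}_4$. Put $\rho_i=1/\Delta_p$ if $j=0$, and $\rho_i=1$ otherwise. Choose a positive rational $\xi<1$ that is smaller than all the numbers $\rho_{(p,j)}f_{p,l}$, and put $\tau_i=\xi^{w-1}\rho_i$.

The game $\mathbb{H}$ has six actions, indexed by the two-element subsets $\{d,d'\}$ of $\mathbb{Z}_4$. We call one of them $\sa$. Its decision states are the initial state and four states $s_d$ with $d\in\mathbb{Z}_4$.
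\begin{itemize}
\item Each $s_d$ has one listed row, in which all workers play $\sa$. It leads to a terminal that pays every worker $1$.
\item The initial state has six listed rows. In row $\{d,d'\}$ all workers play $\{d,d'\}$, and the game moves to $s_d$, to $s_{d'}$, or to a terminal $o_{\{d,d'\}}$, each with probability $1/3$.
\item Worker $i=(p,j)$ receives $-\tau_i(\beta_p-\alpha_p)$, $-\tau_i(\beta_p+\alpha_p)$ and $-2\tau_i\beta_p$ at $o_{\{j,j+1\}}$, $o_{\{j,j+2\}}$ and $o_{\{j,j+3\}}$ respectively. The same worker receives $-2$ at the other three terminals of this form.
\item Each of the five blank rows leads to a terminal that pays $0$.
\end{itemize}
All these terminals are distinct, so $\mathbb{H}$ has ten listed rows and fifteen terminals. Let every threshold be $0$. Let $\pi$ be the distribution that results when each listed row of the initial state has probability $6^{-w}$ and the listed row of each $s_d$ has probability $\xi^w$. A profile induces $\pi$ if and only if its rows have these probabilities.

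Consider such a profile, and let $u_{i,d}>0$ be the probability that all workers other than $i$ play $\sa$ at $s_d$. This is the most that $i$ can earn from $s_d$. At the initial state, each action of $i$ matches its row with positive probability and otherwise yields $0$. Worker $i$ is therefore unable to earn more than $0$ exactly when, for every pair $\{d,d'\}$, the sum of $u_{i,d}$, $u_{i,d'}$ and the reward at $o_{\{d,d'\}}$ is at most $0$. For $i=(p,j)$, this says that the four numbers $u_{i,j+l}/\tau_i$ satisfy the hypotheses of Lemma~\ref{lem:quartic}.

Each worker's probability of $\sa$ at $s_d$ occurs $w-1$ times in $\prod_iu_{i,d}$, so this product is $\xi^{w(w-1)}$. It follows that
\[
\prod_i\prod_{d\in\mathbb{Z}_4}\frac{u_{i,d}}{\tau_i}=\prod_i\rho_i^{-4}=\prod_p\Delta_p^4 .
\]
The right side is the product of the upper bounds of Lemma~\ref{lem:quartic} over all workers. In a deterring profile, each of these bounds is thus attained. Hence $u_{i,j}=\tau_i(\beta_p-\sqrt p)$ for $i=(p,j)$. The field of the profile contains the square roots of all $n$ primes, so its degree is at least $2^n$.

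A deterring profile exists. Let worker $i=(p,j)$ play uniformly at the initial state, and play $\sa$ at $s_{j+l}$ with probability $\xi/(\rho_if_{p,l})$. At each $s_d$, the four workers of a prime $p$ use each value of $l$ once, so their probabilities multiply to $\xi^4$. The profile therefore induces $\pi$, and $u_{i,j+l}=\tau_if_{p,l}$ as required. Lemma~\ref{lem:threat} now adds one row and $31$ players.

\begin{theorem}\label{thm:eleven}
For every $n\ge1$, there is a game with eleven listed rows and $4n+31$ players, together with a constraint set, such that memoryless Nash equilibria satisfying the constraints exist and all have degree at least $2^n$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:main}, \ref{thm:eps} and~\ref{thm:eleven} differ in how much freedom a player has once the row probabilities are fixed. In a Markov perfect equilibrium, indifference either determines a probability as a rational function of $z$ or places no condition on it, and $z$ decides which of the two happens. In an $\varepsilon$-equilibrium of a single-decision game, each probability ranges over an interval. The endpoints are still rational functions of $z$, so the degree stays small, but the choice among them encodes Subset Product. Off the path of play, one incentive condition can couple a player's probabilities at several states, and different players can then be forced to use different square roots.

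Theorem~\ref{thm:eps} concerns the decision problem as defined in~\cite{RRV26}. Its proof uses an exponentially small $\varepsilon$ and constraints that must be met exactly. It does not show hardness for constant $\varepsilon$, or for versions of the problem that allow slack in the constraints.

Two cases remain open. For a fixed $r\ge3$, Nash realizability in arbitrary games is NP-hard and belongs to $\exists\mathbb{R}$, but we do not know whether it is in NP. Theorem~\ref{thm:eleven} shows that a bound on the degree of the field, polynomial in $m$, is not available for this purpose. Our upper bound for $\varepsilon$-equilibria also leaves open the case of several decision states.

\section{Conclusion}\label{sec:conclusion}

We asked whether a short compressible table guarantees equilibria with simple numbers. For Markov perfect equilibria, and for Nash equilibria of exposed games, it does. With a fixed number of listed rows, a field of degree polynomial in the number of players suffices, and it can be computed in polynomial time together with the equilibrium. For $\varepsilon$-equilibria of single-decision games, the field remains small, but realizability is NP-complete from two rows onward. For Nash equilibria of arbitrary games, the answer is negative: with eleven rows, payoff constraints can force a field of exponential degree.

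\begin{thebibliography}{99}

\bibitem{BPR96} S.~Basu, R.~Pollack, and M.-F.~Roy. On the combinatorial and algebraic complexity of quantifier elimination. \emph{J. ACM}, 43(6), 1996.

\bibitem{BPR06} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BH20} M.~L.~T.~Berthelsen and K.~A.~Hansen. On the computational complexity of decision problems about multi-player Nash equilibria. arXiv:2001.05196, 2020.

\bibitem{Bes40} A.~S.~Besicovitch. On the linear independence of fractional powers of integers. \emph{J. London Math. Soc.}, 15, 1940.

\bibitem{BS07} F.~Bihan and F.~Sottile. New fewnomial upper bounds from Gale dual polynomial systems. \emph{Moscow Math. J.}, 7(3), 2007.

\bibitem{Bubelis79} V.~Bubelis. On equilibria in finite games. \emph{Int. J. Game Theory}, 8, 1979.

\bibitem{CDO15} X.~Chen, D.~Durfee, and A.~Orfanou. On the complexity of Nash equilibria in anonymous games. In \emph{STOC}, 2015.

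\bibitem{DP08} C.~Daskalakis and C.~H.~Papadimitriou. Discretized multinomial distributions and Nash equilibria in anonymous games. In \emph{FOCS}, 2008.

\bibitem{GJ79} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{HKLMT11} K.~A.~Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B.~Miltersen, and E.~P.~Tsigaridas. Exact algorithms for solving stochastic games. In \emph{STOC}, 2011.

\bibitem{HS20} K.~A.~Hansen and S.~C.~S{\o}lvsten. $\exists\mathbb{R}$-completeness of stationary Nash equilibria in perfect information stochastic games. In \emph{MFCS}, 2020.

\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem{KS85} E.~Kalai and D.~Samet. Unanimity games and Pareto optimality. \emph{Int. J. Game Theory}, 14, 1985.

\bibitem{KM02} M.~Kearns and Y.~Mansour. Efficient Nash computation in large population games with bounded influence. In \emph{UAI}, 2002.

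\bibitem{Nash51} J.~Nash. Non-cooperative games. \emph{Ann. of Math.}, 54(2), 1951.

\bibitem{Novshek85} W.~Novshek. On the existence of Cournot equilibrium. \emph{Rev. Econ. Stud.}, 52(1), 1985.

\bibitem{OR25} E.~Orzech and M.~Rinard. Nash equilibria with irradical probabilities. arXiv:2507.09422, 2025.

\bibitem{OR26} E.~Orzech and M.~Rinard. Nash equilibria with derangement degree probabilities. arXiv:2605.27257, 2026.

\bibitem{PR05} C.~H.~Papadimitriou and T.~Roughgarden. Computing equilibria in multi-player games. In \emph{SODA}, 2005.

\bibitem{PW10} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{SODA}, 2010.

\bibitem{RRV26} S.~Rajasekaran, J.-F.~Raskin, and M.~Y.~Vardi. A numerical approach to the realizability problems for memoryless Nash and epsilon equilibria in concurrent multiplayer reachability games. arXiv:2609.04396, 2026.

\bibitem{Sahni74} S.~Sahni. Computationally related problems. \emph{SIAM J. Comput.}, 3(4), 1974.

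\bibitem{Starr69} R.~M.~Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37(1), 1969.

\bibitem{UW11} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in limit-average games. In \emph{CONCUR}, 2011.

\end{thebibliography}

\end{document}
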